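# A short convergence proof for Mendelson's on-line learning model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Mendelson (2001) on a non-homogeneous Markov model of supervised learning. The theorem says that, almost surely, the student returns infinitely often to every neighborhood of the local minima of the global error. It also says that the student converges to the set of correct states if this set has positive measure and the step size is unrestricted. Our proof consists of a one-step inequality, valid at every temperature, and a telescoping sum. It shows that two of the original hypotheses can be dropped: the temperature need not tend to 0, and the probability of a correct answer need not be bounded away from 0.

**Key Words:** On-line learning, Markov processes, Gibbs learning, Random search

# 1 Introduction

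In on-line supervised learning a student receives random questions, one at a time, and may change its state after each answer. Mendelson (2001), building on the on-line Gibbs algorithm of Kim and Sompolinsky (1996), proposed a rule of this kind. A student who errs jumps to a random nearby state, and a temperature controls how strongly the jump favors states that answer the current question correctly. His main result, Theorem 2.2, describes the orbits of this process when the error function takes the values 0 and 1. His Theorem 2.3 extends it to smooth error functions.

The original proof is the only one we know. It constructs a path of the limiting 0-temperature process to a local minimum, makes the probability of following such paths uniform in the starting point, transfers this estimate to low temperatures, and concludes with Lévy's 0-1 law. A general condition for a learning process to visit a target set infinitely often appears in Mendelson and Nelken (2001).

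We look instead at the best cluster point of the orbit. If a state within one step of that point had smaller error, the orbit would have infinitely many chances, each bounded away from 0, to jump near that state. It would then have a better cluster point. Thus only one step of the process has to be estimated.

The ingredients have precedents. Our one lemma is half of Lévy's conditional Borel–Cantelli lemma (see Freedman (1973) and Chen (1978)), which we prove by the standard first-entrance computation. Bounding from below the probability of hitting a sublevel set is the usual method in random search (Solis and Wets (1981)). Glasmachers (2017) obtains a critical limit point for an algorithm whose objective never increases. Gerber and Bornn (2015) use a hitting argument for simulated annealing, after showing that the objective values converge. In the present model the error may increase, and we work with its lower limit.

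Section 2 contains the model, the statements and an example, and Section 3 contains the proofs. In Section 4 we compare the two arguments and show by a counterexample that the extra hypothesis in the smooth case must be read modulo null sets. Section 5 closes with a few remarks.

We use the following notation. The state space $(X,d)$ is a compact metric space, and $\mu$ is a Borel probability measure on $X$ which is positive on nonempty open sets. The inputs form a probability space $(V,\nu)$. We write $B_\lambda(x)=\{y \mid d(x,y)\le\lambda\}$, and $\chi_W$ for the indicator of a set $W$. A cluster point of a sequence is the limit of one of its subsequences.

# 2 The model and an example

An error function is a measurable map $\mathcal E:X\times V\to[0,M]$, where $M\ge1$ is a constant.

**Definition 2.1** The set of inputs which $x$ answers correctly, and the global error of $x$, are
$$C_x=\{v\mid \mathcal E(x,v)=0\},\qquad \mathbb E_g(x)=\int_V\mathcal E(x,v)\,d\nu(v).$$
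We write $\mathcal O$ for the set of local minima of $\mathbb E_g$, and $Q=\{x\mid \mathbb E_g(x)=0\}$ for the set of correct states.

Fix a step size $\lambda>0$ and temperatures $T_n>0$. Once the input is integrated out, Mendelson's process is the Markov chain $(X_n)$ with transition probabilities
$$P_n(W|x)=\frac1{c_n(x)}\left(\nu(C_x)\chi_W(x)+\int_{W\cap B_\lambda(x)}r_n(x,y)\,d\mu(y)\right),\tag{2.1}$$
where
$$r_n(x,y)=\int_V\mathcal E(x,v)\,e^{-\mathcal E(y,v)/T_n}\,d\nu(v)$$
and $c_n(x)$ is the value of the bracket for $W=X$. This constant is positive, because if $\nu(C_x)=0$ then $r_n(x,y)>0$ for all $y$. Since $0\le r_n(x,y)\le\mathbb E_g(x)$, a state in $Q$ never moves, and
$$c_n(x)\le\nu(C_x)+\mathbb E_g(x).\tag{2.2}$$
The law of the chain is denoted by $\mathcal P$. The distribution of $X_1$ and the positive sequence $(T_n)$ are arbitrary.

We number the next two theorems to match their counterparts in Mendelson (2001).

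**Theorem 2.2** *Let $\mathcal E$ take only the values 0 and 1, and let $\mathbb E_g$ be continuous.*

*a. For every $\lambda>0$, almost every orbit has a cluster point $x$ such that $\mathbb E_g(x)\le\mathbb E_g(y)$ whenever $d(x,y)<\lambda$. In particular $x\in\mathcal O$, so the orbit enters every open set containing $\mathcal O$ infinitely often.*

*b. If $\mu(Q)>0$ and $\lambda\ge\operatorname{diam}(X)$, then $d(X_n,Q)\to0$ almost surely.*

This contains the original theorem. Mendelson's Assumption 2.1 requires $\nu(C_x\Delta C_y)$ to be continuous in each variable, and this makes $\mathbb E_g$ continuous because $|\mathbb E_g(x)-\mathbb E_g(y)|\le\nu(C_x\Delta C_y)$. He also assumes that $\inf_x\nu(C_x)>0$, that $T_n\to0$ and that $X_1$ has law $\mu$. We use none of these three conditions.

**Theorem 2.3** *Let $\mathcal E$ be an error function such that $\mathcal E(\cdot,v)$ is continuous for every $v$. Then assertion (b) of Theorem 2.2 holds. Moreover, for every $\lambda>0$ almost every orbit has a cluster point in $\mathcal O$, provided that at least one of the following holds:*

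*(i) $\mathbb E_g(y)\le\mathbb E_g(x)$ whenever $\nu(C_x\setminus C_y)=0$.*

*(ii) The function $x\mapsto\nu(C_x)$ is continuous, and every $x\notin\mathcal O$ is a limit of states $y$ with $\nu(C_y)>\nu(C_x)$.*

In place of (i) or (ii), Mendelson's Assumption 2.2 makes two demands. The inclusion $C_y\supset C_x$ must imply $\mathbb E_g(y)\le\mathbb E_g(x)$, and each $x\notin\mathcal O$ must be a limit of states $y\ne x$ with $C_y\supset C_x$. We read these inclusions modulo $\nu$-null sets, as Example 4.2 shows one must. If $\supset$ allows equality, the first demand is (i). If it means proper inclusion, the second demand and his Assumption 2.1 give (ii).

## 2.1 Example

Consider the Perceptron. Let $X$ be the unit sphere of $\mathbb R^k$ with the uniform measure, and let $x_0\in X$ be the teacher. Let $V\subset\mathbb R^k$ be a compact set disjoint from $x_0^\perp$, and let $\nu$ be absolutely continuous. Put $\mathcal E(x,v)=1$ if exactly one of $\langle x,v\rangle$ and $\langle x_0,v\rangle$ is positive, and $\mathcal E(x,v)=0$ otherwise.

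Hyperplanes are $\nu$-null, so $\mathbb E_g$ is continuous by dominated convergence. Since $V$ is bounded and at positive distance from $x_0^\perp$, the set $Q$ contains a neighborhood of $x_0$. Hence for $\lambda=2$ the student converges to $Q$ almost surely, from any starting point on the sphere. The original theorem applies only to part of the sphere, because $\nu(C_{-x_0})=0$.

# 3 Proofs of the results from Section 2

**Lemma 3.1** *Let $W\subset X$ be a Borel set. Almost every orbit which visits $W$ only finitely often satisfies $P_n(W|X_n)\to0$.*

**Proof:** Fix $m$. Let $D_n$ be the event that none of $X_m,\dots,X_n$ is in $W$, and let $D=\bigcap_{n\ge m}D_n$. By the Markov property,
$$\mathbb E\Big(\chi_D\sum_{n\ge m}P_n(W|X_n)\Big)\le\sum_{n\ge m}\mathbb E\big(\chi_{D_n}P_n(W|X_n)\big)=\sum_{n\ge m}\big(\mathcal P(D_n)-\mathcal P(D_{n+1})\big)\le1.$$
So $\sum_nP_n(W|X_n)$ converges almost surely on $D$. Now take the union over $m$. ■

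**Proof of Theorem 2.2:** For $a,b\in\{0,1\}$ we have $ae^{-b/T_n}\ge a-b$, and therefore $r_n(x,y)\ge\mathbb E_g(x)-\mathbb E_g(y)$. Also $\mathbb E_g(x)=1-\nu(C_x)$, so $c_n(x)\le1$ by (2.2). Hence the sets $W_q=\{y\mid\mathbb E_g(y)\le q\}$ satisfy
$$P_n(W_q|x)\ge\big(\mathbb E_g(x)-q\big)\,\mu\big(W_q\cap B_\lambda(x)\big)\qquad\text{for all }n\text{ and }x.\tag{3.1}$$
Almost every orbit satisfies the conclusion of Lemma 3.1 for all $W_q$ with $q$ rational, and never leaves $Q$ after entering it. Fix such an orbit.

(a) Let $s=\liminf_n\mathbb E_g(X_n)$. By compactness and continuity, some subsequence $X_{n_j}$ converges to a point $x$ with $\mathbb E_g(x)=s$. Suppose that $d(x,y)<\lambda$ and $\mathbb E_g(y)<s$. Choose a rational $q$ with $\mathbb E_g(y)<q<s$, and an open ball $B\subset W_q$ centered at $y$ with radius less than $\lambda-d(x,y)$. For large $j$ we have $B\subset B_\lambda(X_{n_j})$, so (3.1) gives
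$$\liminf_{j\to\infty} P_{n_j}(W_q|X_{n_j})\ge(s-q)\,\mu(B)>0.\tag{3.2}$$
But $q<s$, so the orbit visits $W_q$ only finitely often. This contradicts the choice of the orbit.

(b) If the orbit enters $Q=W_0$, it stays there. If it does not, then (3.1) with $q=0$ and Lemma 3.1 give
$$\mu(Q)\,\mathbb E_g(X_n)\le P_n(Q|X_n)\to0.$$
Thus every cluster point lies in $Q$, and $d(X_n,Q)\to0$ by compactness. ■

This completes the proof of the main theorem. The smooth case requires only a substitute for (3.1).

**Proof of Theorem 2.3:** Since $\mathbb E_g(x)\le M(1-\nu(C_x))$, inequality (2.2) gives $c_n(x)\le M$. The exponential in $r_n(x,z)$ equals 1 for $v\in C_z$. So for every Borel set $B\subset B_\lambda(x)$,
$$P_n(B|x)\ge F_B(x):=\frac1M\int_B\int_{C_z}\mathcal E(x,v)\,d\nu(v)\,d\mu(z).\tag{3.3}$$
By dominated convergence, $\mathbb E_g$ and each $F_B$ are continuous on $X$. Since $F_Q=\mu(Q)\mathbb E_g/M$, assertion (b) follows as before.

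Put $h(x)=\mathbb E_g(x)$ in case (i), and $h(x)=1-\nu(C_x)$ in case (ii). In both cases $h$ is continuous, and
$$h(z)<h(x)\ \Longrightarrow\ \nu(C_z\setminus C_x)>0\ \Longrightarrow\ \int_{C_z}\mathcal E(x,v)\,d\nu(v)>0.\tag{3.4}$$
Repeat the proof of (a) with $h$ in place of $\mathbb E_g$, so that $W_q=\{h\le q\}$. Only (3.2) has to be replaced. Every $z\in B$ satisfies $h(z)\le q<h(x)$, so $F_B(x)>0$ by (3.4). Hence, by (3.3),
$$\liminf_{j\to\infty}P_{n_j}(W_q|X_{n_j})\ge\lim_{j\to\infty}F_B(X_{n_j})=F_B(x)>0,$$
which yields the same contradiction. Thus almost every orbit has a cluster point which is a local minimum of $h$. This point lies in $\mathcal O$, by definition in case (i) and by hypothesis in case (ii). ■

# 4 Discussion

Two observations used above come from Mendelson (2001). A state has positive transition density to each state of smaller error within distance $\lambda$, and in (b) the absorbing set $Q$ can be reached in one jump. Inequality (3.1) is a quantitative form of both which does not involve the temperature.

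The other steps of the original proof are no longer needed.

- Since (3.1) holds for every $T_n$, there is no 0-temperature process. This removes the uniform convergence of the transition operators and the transfer of hitting estimates (his Lemmas 4.1 and 4.3).
- Since we argue at the best cluster point, there is no path to follow. This removes the construction of the descending path, the continuity of multi-step probabilities (his Lemma 4.2) and the finite covering argument.
- The recurrence statements which he derives from martingale convergence (his Lemmas 4.4 and 4.5) are replaced by the telescoping sum in Lemma 3.1.

The first point also explains why the hypothesis $\inf_x\nu(C_x)>0$ disappears. It served to bound $c_n(x)$ from below when passing to the limit in (2.1), whereas a lower bound on a transition probability requires only an upper bound on $c_n(x)$. The removal of this hypothesis was left open in the concluding remarks of Mendelson (2001).

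Part (b) can be sharpened with little extra work.

**Corollary 4.1** *In the setting of Theorem 2.2 or Theorem 2.3, let $\mu(Q)>0$ and $\lambda\ge\operatorname{diam}(X)$. Then the expected number of changes of state is at most $1/\mu(Q)$, and almost every orbit reaches $Q$ in finite time.*

**Proof:** We have $r_n(x,y)\le\mathbb E_g(x)$, with equality for $y\in Q$. Thus $\mu(Q)P_n(X\setminus\{x\}|x)\le P_n(Q|x)$ for $x\notin Q$. States in $Q$ do not move, so
$$\mu(Q)\sum_n\mathcal P(X_{n+1}\ne X_n)\le\sum_n\mathcal P(X_n\notin Q,\ X_{n+1}\in Q)\le1.$$
Almost every orbit is therefore eventually constant. By (b), its final value lies in the closed set $Q$. ■

Finally, we show that the recurrence assertion in the smooth case is false if the inclusions in Mendelson's Assumption 2.2 are read pointwise.

**Example 4.2** Let $X=[0,1]$ with Lebesgue measure. Let $V$ consist of the square $[0,1]^2$, carrying one half of Lebesgue measure, and an isolated point $*$ of mass $1/2$. Put $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. Define a smooth error function by
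$$\mathcal E(x,*)=0,\qquad\mathcal E\big(x,(u,w)\big)=w+\varphi(u-x).$$
Then $C_x=\{*\}\cup([0,x]\times\{0\})$. So $\nu(C_x)=1/2$ and $\nu(C_x\Delta C_y)=0$, and his Assumption 2.1 holds. The sets $C_x$ increase strictly with $x$, while
$$\mathbb E_g(x)=\frac14+\frac12\int_0^{1-x}\varphi(t)\,dt$$
decreases strictly. Hence $\mathcal O=\{1\}$, and his Assumption 2.2 holds pointwise, whether or not the inclusions are required to be proper.

However, $\mathcal E\le2$ gives $r_n(x,y)\le\int_0^1e^{-w/T_n}\,dw\le T_n$, and $c_n(x)\ge1/2$. So the probability of moving at step $n$ is at most $2T_n$. For $T_n=2^{-n-2}$ these bounds add up to $1/2$. If $X_1$ has law $\mu$, then with probability at least $1/4$ the orbit starts in $[0,1/2]$ and never moves. Such an orbit never enters the neighborhood $(1/2,1]$ of $\mathcal O$.

This issue does not arise for 0-1 error functions, or in part (b).

# 5 Concluding remarks

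The proofs use only two properties of the weight $e^{-\mathcal E(y,v)/T_n}$: it lies in $[0,1]$, and it equals 1 when $y$ answers $v$ correctly. Both theorems therefore hold for any measurable weights with these properties, as long as $c_n(x)>0$ so that the process is defined. Under that condition they cover the 0-temperature process as well.

Our argument gives no bound on the return times in part (a). It also depends on the step size being fixed, and we have not treated the separate example with shrinking steps and a noisy teacher in Section 3 of Mendelson (2001).
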